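# Distributed Semi-Supervised Generalized Linear Models: Sharp Contraction under $2+\varepsilon$ Moments and without a Warm Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the semi-supervised distributed approximate Newton method (SSDANE) of Tu, Liu and Mao (2024). The model has dimension $p$, the machines share $N$ labeled observations, and the master holds $n^*$ covariates. The existing convergence theorem requires sub-Gaussian data, a well-conditioned design, a bounded third derivative, $p\ll(n^*)^{2/3}$, and an initial error $o(p^{-1/2})$. We show that if all machines discard long covariates by a common rule, the error after $T$ rounds is at most of order
$$\sqrt{p/N}+\big(Cp/\min\{n^*,N\}\big)^{T/2}.$$
This needs only $2+\varepsilon$ moments of the covariates, bounded noise variance and a Lipschitz link. The dimension may be proportional to $\min\{n^*,N\}$, and the iteration may start at zero. A single preliminary broadcast removes the dependence on the condition number of the design. We prove a matching lower bound for the iteration at every $T$, and show that two moments do not suffice. We also show that uniform concentration of Hessians, the usual tool for such methods, cannot give this rate.

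**Keywords:** Distributed Learning, Semi-supervised Learning, Generalized Linear Model, Heavy Tails

## 1. Introduction

When data are spread over many machines, the number of communication rounds is often the main cost of estimation. One-shot averaging is cheap but limits the number of machines (Zhang et al., 2013). Approximate Newton methods lift this limit by repeatedly correcting a local loss with the global gradient (Shamir et al., 2014; Jordan et al., 2019; Fan et al., 2023). Unlabeled data can help both approaches, as shown by Chang et al. (2017) for averaging and by Tu et al. (2024) for Newton iterations.

We work with the generalized linear model (GLM), in which $(X,Y)\in\mathbb R^{p+1}$ satisfies
$$\mathbb E(Y\mid X)=\psi'(X^\top\beta^*)\tag{1}$$
for a known convex function $\psi$. Each of $m$ machines has $n$ labeled observations, and $N=mn$. The master has $n^*\ge n$ covariates, counting the unlabeled ones. Theorem 1 of Tu et al. (2024) states that, from an initial error $O_{\mathbb P}(r_n)$, their SSDANE estimator satisfies
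$$|\widehat\beta^{(T)}-\beta^*|_2=O_{\mathbb P}\Big(\sqrt{\frac{p\log n^*}{N}}+r_n\Big(\frac{p\log n^*}{n^*}\Big)^{T/2}+\frac{(\sqrt p\,r_n)^{2^T}}{\sqrt p}\Big).\tag{2}$$
It assumes sub-Gaussian data, a well-conditioned Hessian, bounded $\psi''$ and $\psi'''$, $p\log n^*=o(\min\{(n^*)^{2/3},N\})$, and $r_n=o(p^{-1/2})$. For a local initial estimator with error $\sqrt{p/n}$, the last condition means $n\gg p^2$.

The closest other results bound the difference between the local and global Hessians uniformly over a ball. We state them with $n^*$ as the master's sample size. For sub-Gaussian covariates and bounded $\psi'''$, Fan et al. (2023) obtain a contraction factor $\sqrt{p/n^*}$ up to logarithms, without a consistent initial value. When $|X|_2^2=O(p)$, Theorems 3 and 4 of Hendrikx et al. (2020) bound the Hessian difference by $O(p^{3/2}/\sqrt{n^*})$ in general and by $O(\sqrt{p/n^*}+p^{4/3}/n^*)$ in the sub-Gaussian case. Even and Massoulié (2021) give versions in terms of effective dimension. Distributed methods for heavy-tailed *noise* are studied by Chen et al. (2020) and Luo et al. (2022).

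Heavy-tailed *covariates* pose a different problem. With $q<4$ moments, an event of probability $1/n^*$, which the master may never observe, can carry a share $(n^*)^{-(1-2/q)}$ of the curvature. We therefore remove the same region of covariate space on every machine, so that the workers never report curvature that the master cannot learn. The rule ignores the responses and so leaves $\beta^*$ unchanged.

The resulting theorem improves (2) in four ways. First, any $q>2$ moments suffice, and no third derivative is needed. Second, the logarithms and the last term of (2) disappear. Third, $p$ may be proportional to $\min\{n^*,N\}$, and the admissible initial error grows from $o(p^{-1/2})$ to a multiple of $\sqrt{\min\{n^*,N\}/p}$. In particular, one may start at zero with one label per machine. Finally, the constants do not depend on the conditioning of the design. Under the assumptions of Tu et al. (2024), no trimming is needed, and we obtain a stronger theorem for their original algorithm.

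Several ingredients come from earlier work. Downweighting observations by their covariates is classical in robust regression (Carroll and Pederson, 1993), and Zhu and Zhou (2021) shrink covariates in a single-machine GLM with four moments. Our rule for ill-conditioned designs combines the outlier removal of Dunagan and Vempala (2004) with the leverage sketch of Spielman and Srivastava (2011). Lemma 9 is a variant of estimates of Tikhomirov (2018). It uses his random sparsification idea, in a line of work that includes Bourgain (1999) and Mendelson and Paouris (2014). Entropy bounds for empirical norms are used in a related way by Guédon and Rudelson (2007). Our main technical step is a deviation inequality for nonlinear gradient increments anchored at $\beta^*$.

Section 2 describes the method, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix. We write $\|\cdot\|$ for the spectral norm, $\Sigma=\mathbb E XX^\top$, $|v|_\Sigma=(v^\top\Sigma v)^{1/2}$, and $n_0=\min\{n^*,N\}$. The positive constants $c,C$ may change from line to line.

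## 2. Methodology

### 2.1 Trimmed Surrogate Loss

Let $\mathcal D_j$ index the labeled data on machine $j$, and put $\mathcal D=\bigcup_j\mathcal D_j$. Let $\mathcal H_1$ consist of $\mathcal D_1$ and the indices of the master's $n^*-n$ unlabeled covariates. Observations are independent, and all covariates have the law of $X$. Given a set $\mathcal K\subset\mathbb R^p$ known to all machines, define $Z_i=X_i\mathbf 1\{X_i\in\mathcal K\}$ and
$$\mathcal L_j(\beta)=\frac1n\sum_{i\in\mathcal D_j}\{\psi(Z_i^\top\beta)-Y_iZ_i^\top\beta\},\qquad \Psi(\beta)=\frac1{n^*}\sum_{i\in\mathcal H_1}\psi(Z_i^\top\beta).$$

**Algorithm 1 (Trimmed SSDANE).** Given $\mathcal K$ and $\widehat\beta^{(0)}$, repeat for $t=1,\dots,T$:

1. The master sends $\widehat\beta^{(t-1)}$ to all machines, and machine $j$ returns $\nabla\mathcal L_j(\widehat\beta^{(t-1)})$.
2. The master computes any
$$\widehat\beta^{(t)}\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\Big\{\Psi(\beta)-\Big\langle\nabla\Psi(\widehat\beta^{(t-1)})-\frac1m\sum_{j=1}^m\nabla\mathcal L_j(\widehat\beta^{(t-1)}),\beta\Big\rangle\Big\}.\tag{3}$$

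Problem (3) is convex. For $\mathcal K=\mathbb R^p$ it is exactly the update of Tu et al. (2024), because the linear term of their semi-supervised loss cancels.

### 2.2 Choice of the Trimming Rule

Call $\mathcal K$ *$(d,\alpha)$-admissible* if $x^\top\Sigma^{-1}x\le d$ for all $x\in\mathcal K$ and $\mathbb P(X\notin\mathcal K)\le\alpha$. We want $d$ of order $p$ and $\alpha$ a small constant.

#### 2.2.1 Well-Conditioned Design

Suppose the eigenvalues of $\Sigma$ lie in $[\Lambda_0^{-1},\Lambda_0]$. By Markov's inequality, the ball $\{|x|_2^2\le Kp\}$ is $(\Lambda_0Kp,\Lambda_0/K)$-admissible. A large constant $K$ therefore suffices, and the rule costs no communication.

#### 2.2.2 Arbitrary Design

In general $\Sigma$ is unknown, and broadcasting an estimate would take $p^2$ numbers. The master instead sets aside $n'$ unlabeled covariates, not counted in $n^*$, and uses them to build a short description of $\mathcal K$.

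**Algorithm 2 (Sketched trimming rule).** For a subset $I$ of this pilot sample, let $\widehat\Sigma_I=(n')^{-1}\sum_{i\in I}X_iX_i^\top$. Inverses below are pseudo-inverses if necessary.

1. Start with the whole pilot sample as $I$. While some $i\in I$ has $X_i^\top\widehat\Sigma_I^{-1}X_i>Kp$, delete it. Call the final matrix $\widehat\Sigma$.
2. Draw a $k\times p$ matrix $Q$ with independent $\mathcal N(0,\widehat\Sigma^{-1}/k)$ rows, and broadcast it together with $\widehat\beta^{(0)}$.
3. Every machine uses $\mathcal K=\{x:|Qx|_2^2\le Kp\}$.

## 3. Theoretical Results

We use three assumptions.

**Assumption 1** *The matrix $\Sigma$ is invertible, and for some $q\in(2,3]$ and $\kappa\ge1$ we have $(\mathbb E|X^\top v|^q)^{1/q}\le\kappa|v|_\Sigma$ for all $v$. Moreover, (1) holds and $\operatorname{Var}(Y\mid X)\le\sigma^2$.*

**Assumption 2** *The function $\psi$ is convex and $\psi'$ is $c_\psi$-Lipschitz.*

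**Assumption 3** *There are $\rho,\bar r>0$ such that, whenever $|\Delta|_\Sigma\le\bar r$,*
$$\mathbb E\big[\{\psi'(X^\top(\beta^*+\Delta))-\psi'(X^\top\beta^*)\}X^\top\Delta\big]\ge\rho|\Delta|_\Sigma^2 .$$

The restriction $q\le3$ loses nothing, since higher moments control lower ones. If $\psi''$ is Lipschitz, Assumption 3 follows from $H\succeq c\Sigma$, where $H=\mathbb E\{\psi''(X^\top\beta^*)XX^\top\}$; see (8) below. In the exponential family model, $\operatorname{Var}(Y\mid X)$ is a constant multiple of $\psi''(X^\top\beta^*)$. Hence the assumptions of Tu et al. (2024) imply ours. They also make $|\cdot|_\Sigma$ equivalent to $|\cdot|_2$.

Throughout, $\tau\ge1$ is an arbitrary fixed number. In Theorems 1, 3 and 4, constants depend only on $\tau$ and on $q,\kappa,\sigma,c_\psi,\rho,\bar r$.

### 3.1 Convergence Rate of Trimmed SSDANE

#### 3.1.1 A Given Trimming Rule

**Theorem 1** *Under Assumptions 1 to 3, there are $c,C>0$ with the following property. Let $\mathcal K$ be a non-random $(d,\alpha)$-admissible set with $d\ge p$ and $\alpha\le c$, and put $\eta=\sqrt{d/n_0}$. Let $T\ge1$, $r>0$ and $\delta\in(0,1)$, and suppose that*
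$$\eta\max\{1,r\}\le c,\qquad p\le c\,\delta N .$$
*Then, with probability at least $1-\delta-32Td^{-\tau}$, the following holds for every initial value with $|\widehat\beta^{(0)}-\beta^*|_\Sigma\le r$ and every $1\le t\le T$. The minimum in (3) is attained, and every minimizer satisfies*
$$|\widehat\beta^{(t)}-\beta^*|_\Sigma\le C\sqrt{\frac p{\delta N}}+(C\eta)^t\,r.\tag{4}$$
*For a non-random $\widehat\beta^{(0)}$, the initial condition may be replaced by*
$$\mathbb E\{\psi'(X^\top\widehat\beta^{(0)})-\psi'(X^\top\beta^*)\}^2\le\delta r^2,\tag{5}$$
*at the cost of a further $\delta$ in the failure probability.*

The first part allows the initial value to depend on the data. By (5), zero is a valid start with $r$ of order $\delta^{-1/2}$ whenever the mean response has a bounded second moment. There is no condition on $n$. For bounded $r$ and fixed $\delta$, the rate $\sqrt{p/N}$ is reached after
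$$T=\Big\lceil\frac{\log(N/p)}{\log\{n_0/(C^2d)\}}\Big\rceil$$
rounds. With $d\asymp p$, the denominator is positive once $n_0$ exceeds a constant multiple of $p$. The corresponding count (15) of Tu et al. (2024) requires $n^*>p^2\log n^*$.

For sub-Gaussian data, the same argument applies to the unmodified algorithm.

**Corollary 2** *Assume the model and Assumptions 1 to 3 of Tu et al. (2024), and take $\mathcal K=\mathbb R^p$. Let $p=o(n_0)$ and $\eta_n^2=(p+\log n_0)/n_0$. If the initial error is $O_{\mathbb P}(r_n)$ with $r_n\eta_n\to0$, then for each fixed $T$,*
$$|\widehat\beta^{(T)}-\beta^*|_2=O_{\mathbb P}\big(\sqrt{p/N}+r_n\eta_n^T\big).$$
*For $\widehat\beta^{(0)}=0$, this holds with $r_n=1$.*

The corollary implies (2), since $p+\log n_0\le2p\log n^*$ for large $n^*$. When $N<n^*$ and $r_n\le1$, its second term is absorbed by the first term of (2).

Trimming costs no first-order efficiency if the discarded fraction tends to zero, however slowly.

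**Theorem 3** *In the setting of Theorem 1, suppose also that $\psi''$ is $c_\psi$-Lipschitz. Let $|\widehat\beta^{(0)}-\beta^*|_\Sigma\le r$, and let $\alpha$, $\eta\max\{1,r\}$ and $Td^{-\tau}$ tend to zero. If $(C\eta)^{T-1}r\le\sqrt{p/N}$, with $C$ as in (4), then*
$$\Big|\widehat\beta^{(T)}-\beta^*-\frac1N\sum_{i\in\mathcal D}H^{-1}X_i\{Y_i-\psi'(X_i^\top\beta^*)\}\Big|_\Sigma=o_{\mathbb P}\big(\sqrt{p/N}\big).$$

The leading term uses all the labeled data, without trimming. For a fixed model, the estimator therefore has the same normal limit as the pooled maximum likelihood estimator.

#### 3.1.2 A Learned Trimming Rule

**Theorem 4** *Under Assumptions 1 to 3, there is $C_1$ such that the following holds. Let $\mathcal K$ be produced by Algorithm 2 with*
$$K\ge C_1,\qquad n'\ge C_1Kp,\qquad k\ge C_1\log(N+n^*).$$
*Then Theorem 1 holds for this $\mathcal K$ with $d=C_1Kp$, and with the failure probability increased by at most $Cd^{-\tau}$.*

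Thus $O(p)$ pilot covariates and one broadcast of $O(\log(N+n^*))$ vectors give (4) with $d\asymp p$ for every invertible $\Sigma$. No extra round is needed.

### 3.2 Two Examples

**Linear regression.** Let $Y=X^\top\beta^*+\epsilon$, with independent standard normal noise. Proposition 7 of Tu et al. (2024) gives a lower bound after one round. The next result shows that both terms of (4) are needed after any number of rounds.

**Proposition 5** *There is an absolute constant $c>0$ with the following property. Let $X$ be uniform on $\{-1,1\}^p\subset\mathcal K$, with $m\ge4$ and $2\le p\le cn_0$. Let $\widehat\beta^{(0)}$ be non-random and at distance $r>0$ from $\beta^*$. With probability at least $c$ over the covariates, for all $T\ge1$,*
$$\mathbb E\big(|\widehat\beta^{(T)}-\beta^*|_2^2\mid\text{covariates}\big)\ge c\,\frac pN+\Big(\frac{cp}{n_0}\Big)^Tr^2 .$$

Neither the condition $q>2$ nor the trimming can be dropped from Theorem 1. Let $A$ and $B$ be the averages of $X_iX_i^\top$ over $\mathcal H_1$ and $\mathcal D$. Without trimming, each round multiplies the difference from the pooled least squares estimator by $M=I_p-A^{-1}B$.

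**Proposition 6** *Let $p\to\infty$.*

*(a) There are designs satisfying Assumption 1 with $q=2$ and $\kappa=1$ for which the following holds. If $n^*\le\frac12p\log p$, then with probability tending to one, for every $\mathcal K$, the set of minimizers in (3) is empty or unbounded.*

*(b) Let $q\in(2,3]$ and $n^*=o(p^{q/(q-2)})$. There are designs satisfying Assumption 1 with $\kappa=2$ for which the following holds when $m$ is large enough. With probability at least $1/2$, either $A$ is singular or $M$ has an eigenvalue $1-o(1)$.*

**Logistic regression.** Here $\psi(x)=\log(1+e^x)$ and $0\le\psi'\le1$. So (5) holds with $r=\delta^{-1/2}$ for every non-random start, however far it is from $\beta^*$. This model also shows that a uniform comparison of Hessians over a fixed ball cannot yield (4), even for bounded covariates. Write $H(\beta)=\mathbb E\{\psi''(X^\top\beta)XX^\top\}$.

**Proposition 7** *Let $q\in(2,3]$, $p\to\infty$, $p\le n^*\le p^2$ and $\beta^*=0$. There are logistic models satisfying Assumptions 1 to 3 with fixed constants, $I_p\preceq\Sigma\preceq2I_p$ and $|X|_2^2\le3p$, such that for $\mathcal K=\{|x|_2^2\le3p\}$, with probability tending to one,*
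$$\sup_{|\beta|_2\le1}\|\nabla^2\Psi(\beta)-H(\beta)\|\ge c\,(p/n^*)^{1-2/q}.$$

The exponent $1-2/q$ tends to zero as $q\downarrow2$, whereas the exponent in Theorem 1 remains $1/2$.

### 3.3 A Deviation Inequality in the Non-Distributed Setting

The proofs use the following inequality in place of Hessian concentration.

**Proposition 8** *Let $Z,Z_1,\dots,Z_\nu$ be i.i.d. in $\mathbb R^p$, with $\mathbb E|Z^\top v|^q\le\kappa^q$ for all unit $v$, where $q\in(2,3]$. Suppose $|Z|_2^2\le d$ and $p\le d\le\nu$. Let $f(z,x)$ be measurable and 1-Lipschitz in $x\in\mathbb R$, with $f(z,0)=0$. Then, with probability at least $1-8d^{-\tau}$,*
$$\sup_{|u|_2\le1}\Big|\frac1\nu\sum_{i=1}^\nu f(Z_i,Z_i^\top u)Z_i-\mathbb E\{f(Z,Z^\top u)Z\}\Big|_2\le C\sqrt{\frac d\nu},\tag{6}$$
*where $C$ depends only on $q,\kappa,\tau$.*

## 4. Concluding Remarks and Future Study

A trimming rule shared by all machines gives SSDANE the contraction factor $C\sqrt{p/n_0}$ under any $q>2$ moments, without a warm start or a well-conditioned design. Three questions are not settled here. Our lower bounds concern the iteration (3), and not all communication protocols. Assumption 2 excludes Poisson regression, as do the assumptions of Tu et al. (2024). Lastly, we have not treated their averaged algorithm, in which several machines hold unlabeled data.

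## Appendix

Appendices A, B and C prove the results of Sections 3.1, 3.2 and 3.3. Appendix C does not depend on the other two. From now on $|\cdot|$ denotes the Euclidean norm of a vector or the cardinality of a set.

## Appendix A. Proofs for Section 3.1

The change of variables $X\mapsto\Sigma^{-1/2}X$, $\beta\mapsto\Sigma^{1/2}\beta$ commutes with Algorithm 1, and in law with Algorithm 2. We may therefore assume $\Sigma=I_p$. Put
$$g_\Delta(x)=\{\psi'(x^\top(\beta^*+\Delta))-\psi'(x^\top\beta^*)\}x,\qquad G_0(\Delta)=\mathbb Eg_\Delta(X),\qquad G(\Delta)=\mathbb Eg_\Delta(Z).$$
Let $G_*(\Delta)$ and $G_N(\Delta)$ be the averages of $g_\Delta(Z_i)$ over $\mathcal H_1$ and $\mathcal D$. For unit vectors $u,v$, Hölder's inequality gives
$$\mathbb E\big[|X^\top u||X^\top v|\mathbf 1\{X\notin\mathcal K\}\big]\le\kappa^2\alpha^{1-2/q},\quad\text{so}\quad|G(\Delta)-G_0(\Delta)|\le c_\psi\kappa^2\alpha^{1-2/q}|\Delta|.\tag{7}$$
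If $\psi''$ is also $c_\psi$-Lipschitz, then
$$|\psi'(x+y)-\psi'(x)-\psi''(x)y|\le c_\psi\min\{|y|,y^2\}\le c_\psi|y|^{q-1}.$$
In that case Hölder's inequality yields
$$|G_0(\Delta)-H\Delta|\le c_\psi\kappa^q|\Delta|^{q-1}.\tag{8}$$

**Proof of Theorem 1.** By (7) and Assumption 3, for small $c$,
$$\Delta^\top G(\Delta)\ge\tfrac\rho2|\Delta|^2\qquad\text{whenever }|\Delta|\le\bar r.\tag{9}$$

Let $\xi=N^{-1}\sum_{i\in\mathcal D}\{Y_i-\psi'(X_i^\top\beta^*)\}Z_i$. Since $Z_i$ is a function of $X_i$, the summands are centered and $\mathbb E|\xi|^2\le\sigma^2p/N$. Thus, with probability at least $1-\delta$,
$$|\xi|\le e_N:=\sigma\sqrt{p/(\delta N)}.$$

For a fixed $s>0$, apply Proposition 8 to both samples with
$$f(z,x)=\frac{\psi'(z^\top\beta^*+sx)-\psi'(z^\top\beta^*)}{c_\psi s}.$$
With probability at least $1-16d^{-\tau}$,
$$\sup_{|\Delta|\le s}\big\{|G_*(\Delta)-G(\Delta)|+|G_N(\Delta)-G(\Delta)|\big\}\le C_2\eta s,\tag{10}$$
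where $C_2\ge2$ does not depend on $s$.

Define the non-random radii $r_0=r$ and $r_t=(8/\rho)(e_N+C_2\eta r_{t-1})$. For small $c$ we have $C_2\eta\le\rho/16$, and
$$r_t\le16e_N/\rho+(8C_2\eta/\rho)^tr\le\bar r\qquad(t\ge1).\tag{11}$$
We work on the event that $|\xi|\le e_N$ and (10) holds for $s=r_0,\dots,r_T$. Its probability is at least $1-\delta-32Td^{-\tau}$.

Write $\Delta_t=\widehat\beta^{(t)}-\beta^*$, and suppose $|\Delta_{t-1}|\le r_{t-1}$. The gradient of the objective in (3) at $\beta^*+\Delta$ equals $G_*(\Delta)-b_t$, where
$$b_t=\xi+G_*(\Delta_{t-1})-G_N(\Delta_{t-1}).$$
The nonlinear population map $G$ cancels in this difference, so (10) gives
$$|b_t|\le e_N+C_2\eta r_{t-1}=\rho r_t/8.$$
On the sphere $|\Delta|=r_t$, (9) and (10) now give
$$\Delta^\top\{G_*(\Delta)-b_t\}\ge\Big(\frac\rho2-\frac\rho{16}-\frac\rho8\Big)r_t^2>0 .$$
By convexity, the objective increases strictly along every ray from $\beta^*$ beyond this sphere. Its minimum is therefore attained, and every minimizer satisfies $|\Delta_t|\le r_t$. Induction and (11) prove (4).

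The initial condition was used only to obtain $|G_*(\Delta_0)-G_N(\Delta_0)|\le C_2\eta r$. Under (5), $\mathbb E|g_{\Delta_0}(Z)|^2\le d\delta r^2$. The two averages have the same mean, so
$$\mathbb E|G_*(\Delta_0)-G_N(\Delta_0)|^2\le4\delta\eta^2r^2.$$
By Markov's inequality, the required bound fails with probability at most $\delta$. ∎

**Proof of Corollary 2.** Take $q=3$ and $\tau=1$. For $\nu\in\{n^*,N\}$, the sub-Gaussian assumption and a $1/2$-net of the sphere give $\mathbb P(|X|^2>d_\nu)\le\nu^{-3}$, where $d_\nu=C(p+\log\nu)$.

Trimming the sample of size $\nu$ at level $d_\nu$ thus changes no observation, with probability at least $1-\nu^{-2}$. By (7), it changes the population map by at most $C|\Delta|/\nu$. Apply Proposition 8 to each sample at its own level. With probability tending to one, (10) then holds at any $T+1$ prescribed radii for the untrimmed averages, with $G_0$ in place of $G$ and $\eta=C\eta_n$.

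The rest of the preceding proof applies, with $\delta$ small and $r$ a large multiple of $r_n$.

For the zero start, $\psi'(X^\top\beta^*)$ is sub-Gaussian by Assumption 2 of Tu et al. (2024). The Cauchy–Schwarz inequality gives $\mathbb E|g_{-\beta^*}(X)|^2\le Cp$. Hence $|G_*(\Delta_0)-G_N(\Delta_0)|=O_{\mathbb P}(\eta_n)$, which is all that the first step requires. ∎

**Proof of Theorem 3.** Fix $\delta$ and work on the event in the proof of Theorem 1. The radii $r_{T-1}$ and $r_T$ are $O(\sqrt{p/N})$. The optimality condition $G_*(\Delta_T)=b_T$ and (10) give
$$|G(\Delta_T)-\xi|\le C_2\eta(r_T+r_{T-1}).$$
Since $p/N\le\eta^2\to0$, (7) and (8) imply $|H\Delta_T-\xi|=o(\sqrt{p/N})$.

Define $\xi_0$ like $\xi$, with $X_i$ in place of $Z_i$. Applying (7) to each coordinate gives
$$\mathbb E|\xi-\xi_0|^2\le\sigma^2\kappa^2\alpha^{1-2/q}\,p/N=o(p/N).$$
Finally, letting $\Delta\to0$ in Assumption 3 and using (8) shows that $H\succeq\rho I_p$. As $\delta$ is arbitrary, $|\Delta_T-H^{-1}\xi_0|=o_{\mathbb P}(\sqrt{p/N})$. ∎

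**Proof of Theorem 4.** *The pilot matrix.* Let $I_0$ be the set of pilot indices with $|X_i|^2\le Kp/2$. By Markov's inequality and (7),
$$\mathbb E\big[XX^\top\mathbf 1\{|X|^2\le Kp/2\}\big]\succeq\tfrac34I_p$$
when $C_1$ is large. Proposition 8 with $f(z,x)=x$ then gives $\widehat\Sigma_{I_0}\succeq\frac12I_p$, with probability at least $1-8(Kp/2)^{-\tau}$.

As long as $I\supseteq I_0$, each $i\in I_0$ satisfies $X_i^\top\widehat\Sigma_I^{-1}X_i\le2|X_i|^2\le Kp$. So no index of $I_0$ is ever deleted, and $\widehat\Sigma\succeq\frac12I_p$.

When the deletions stop, every remaining covariate satisfies $|X_i|^2\le Kp\|\widehat\Sigma\|$. Lemma 9 below holds for all subsets at once, so with probability at least $1-(n')^{-\tau}$,
$$\|\widehat\Sigma\|\le C_0\big(Kp\|\widehat\Sigma\|/n'+1\big).$$
Taking $C_1\ge4C_0$ gives $\|\widehat\Sigma\|\le2C_0$.

*The sketch.* Given the pilot sample and a fixed $x$, the variable $|Qx|^2$ has the law of $(x^\top\widehat\Sigma^{-1}x)\chi_k^2/k$. The ratio $\chi^2_k/k$ lies in $[1/2,2]$ with probability at least $1-2e^{-k/16}$. Apply this to the $p$ coordinate vectors and to the at most $N+n^*$ covariates outside the pilot sample. Since $p\le d\le n_0$, for large $C_1$ we get, with probability at least $1-d^{-\tau}$,
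$$\operatorname{tr}(Q^\top Q)\le4p,\qquad|X_i|^2\le4C_0|QX_i|^2\quad(i\in\mathcal D\cup\mathcal H_1).$$

Put $\mathcal K'=\mathcal K\cap\{|x|^2\le d\}$. By the second inequality, $\mathcal K$ and $\mathcal K'$ retain the same observations, so they produce the same iterates. The set $\mathcal K'$ is independent of the data used in Algorithm 1. Whenever $\operatorname{tr}(Q^\top Q)\le4p$, Markov's inequality shows that it is $(d,5/K)$-admissible. Apply Theorem 1 to $\mathcal K'$ conditionally on $Q$, and add the failure probabilities. ∎

## Appendix B. Proofs for Section 3.2

**Proof of Proposition 5.** Let $\xi=N^{-1}\sum_{i\in\mathcal D}\epsilon_iX_i$. The update is $A\Delta_t=(A-B)\Delta_{t-1}+\xi$. When $A$ and $B$ are invertible, it gives
$$\Delta_T=M^T\Delta_0+(I_p-M^T)B^{-1}\xi,\tag{12}$$
where $M^T$ is the $T$-th power of $M$.

Put $u=\Delta_0/r$ and $V_i=(X_iX_i^\top-I_p)u$. These vectors are centered, and $|V_i|^2=(p-2)(X_i^\top u)^2+1$. Hence $\mathbb E|V_i|^2=p-1$ and $\mathbb E|V_i|^4\le3(p-1)^2$. We have $(A-B)u=\sum_iw_iV_i$, where
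$$w_i=\frac{\mathbf 1\{i\in\mathcal H_1\}}{n^*}-\frac{\mathbf 1\{i\in\mathcal D\}}N,\qquad\sum_iw_i^2=\frac{1-2/m}{n^*}+\frac1N\ge\frac1{2n_0}.$$
Thus $\mu:=\mathbb E|(A-B)u|^2\ge p/(4n_0)$. Expanding the fourth moment gives $\mathbb E|(A-B)u|^4\le3\mu^2$. By the Paley–Zygmund inequality, $|(A-B)u|^2\ge p/(8n_0)$ with probability at least $1/12$.

Next apply Proposition 8 with $d$ a large constant multiple of $p$. For small $c$, both $\|A-I_p\|$ and $\|B-I_p\|$ are at most $1/10$ with probability at least $23/24$. We work on the intersection of the two events, where $\|M\|\le2/9$.

Given the covariates, $B^{-1}\xi$ is centered with covariance $B^{-1}/N$. The second term of (12) therefore contributes at least $cp/N$ to the mean squared error.

The matrix $M$ is self-adjoint for the inner product $x^\top Ay$. Jensen's inequality for its spectral measure gives
$$\frac{|M^Tu|_A^2}{|u|_A^2}\ge\Big(\frac{|Mu|_A^2}{|u|_A^2}\Big)^T\ge\Big(\frac{|(A-B)u|^2}{1.21}\Big)^T.$$
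So the first term of (12) contributes at least $(cp/n_0)^Tr^2$. ∎

**Proof of Proposition 6.** (a) Let $X$ be uniform on the coordinate vectors multiplied by $\sqrt p$, so that $\Sigma=I_p$. By the coupon collector theorem, with probability tending to one some coordinate vanishes in all of the master's covariates. The objective in (3) is then affine in that coordinate, whatever $\mathcal K$ is.

(b) Let $X=\zeta U$, with $U$ uniform on $\{-1,1\}^p$. Independently, let $\zeta=(n^*)^{1/q}$ with probability $1/n^*$, and $\zeta=1$ otherwise. Then $\mathbb E\zeta^q\le2$ and $I_p\preceq\Sigma\preceq2I_p$, and Assumption 1 holds with $\kappa=2$.

With probability at least $1-e^{-1}$, the master observes the large value of $\zeta$. In that case $\|A\|\ge\ell:=p(n^*)^{2/q-1}$, and $\ell\to\infty$. For large $m$, the law of large numbers gives $\|B\|\le3$ with probability at least $0.9$. On both events, if $A$ is invertible, the smallest eigenvalue of $A^{-1}B$ is
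$$\min_{v\ne0}\frac{v^\top Bv}{v^\top Av}\in[0,3/\ell].\qquad∎$$

**Proof of Proposition 7.** Put $\pi=p/(2n^*)$ and $X=(\zeta,U)$, with $U$ uniform on $\{-1,1\}^{p-1}$. Let $\zeta$ be symmetric and independent of $U$, with $\zeta^2=\pi^{-2/q}$ with probability $\pi$ and $\zeta^2=1$ otherwise. Then $\mathbb E|\zeta|^q\le2$ and $\zeta^2\le2p$. This gives Assumption 1 and the stated bounds on $\Sigma$ and $|X|$. Assumption 3 follows from $H=\Sigma/4$ and (8).

Let $J=\{i\in\mathcal H_1:\zeta_i^2>1\}$. Then $|J|/(p/2)\to1$ in probability. So, with probability tending to one, there is a unit vector $u\in\mathbb R^{p-1}$ orthogonal to every $U_i$ with $i\in J$. Put $\beta=(0,u)$ and $D=\nabla^2\Psi(\beta)-H(\beta)$. The first two diagonal entries satisfy
$$D_{11}-D_{22}=(\pi^{-2/q}-1)\Big\{\frac{|J|}{n^*}\psi''(0)-\pi\,\mathbb E_U\psi''(U^\top u)\Big\}.$$

For every unit $u$, the Paley–Zygmund inequality gives $\mathbb P\{(U^\top u)^2\ge1/2\}\ge1/12$. The function $\psi''$ is even and strictly decreasing on $[0,\infty)$, so $\mathbb E_U\psi''(U^\top u)\le\psi''(0)-c$. Since $\pi\le1/2$, we get $2\|D\|\ge D_{11}-D_{22}\ge c\pi^{1-2/q}$ with probability tending to one. ∎

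## Appendix C. Proofs for Section 3.3

Set $a=(q+2)/2$, so that $2<a<q$. Constants in this appendix depend only on $q,\kappa,\tau$. We first bound the contribution of every subset of the sample. This step does not require bounded vectors.

**Lemma 9** *Let $Z_1,\dots,Z_\nu$ be i.i.d., with $\mathbb E|Z_1^\top v|^q\le\kappa^q$ for all unit $v$. There is $C_0\ge1$ such that, with probability at least $1-\nu^{-\tau}$, every nonempty $I\subset\{1,\dots,\nu\}$ satisfies*
$$\Big\|\sum_{i\in I}Z_iZ_i^\top\Big\|\le C_0\Big\{\max_{i\in I}|Z_i|^2+|I|\Big(\frac\nu{|I|}\Big)^{2/a}\Big\}.\tag{13}$$

**Proof.** Put $b=q/a-1\in(0,1/5]$ and $\theta=b/(16\tau)$. Let $t_l=W(\nu/l)^{1/a}$, where $W$ is a large constant.

*Step 1: directions spanned by few observations.* Let $\mathcal E$ be the following event. For every $l\le\nu$, every $S$ with $|S|\le\theta l$, and every $u\in\operatorname{span}\{Z_j:j\in S\}$, fewer than $l/4$ indices $i\notin S$ satisfy $|Z_i^\top u|>t_l|u|$. We show that $\mathbb P(\mathcal E^c)\le\nu^{-\tau}$.

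The condition is trivial when $l<1/\theta$. Fix $l\ge1/\theta$ and $S$, and condition on $(Z_j)_{j\in S}$. Let $V$ be their span, which we may assume is nonzero, and let $B_V$ be its unit ball. Let $\mathcal A$ be the set of $x\in2B_V$ such that $|Z_i^\top x|>t_l$ for at least $l/8$ indices $i\notin S$.

For fixed $x\in2B_V$, the number of such indices is binomial with mean at most $l(2\kappa/W)^q(l/\nu)^b$. The Chernoff bound gives
$$\mathbb P(x\in\mathcal A)\le\pi_l:=\{8e(2\kappa/W)^q(l/\nu)^b\}^{l/8}.$$

Suppose a unit vector $u\in V$ violates the condition. For each $h\in B_V$ we have $\max_\pm|Z_i^\top(u\pm h)|\ge|Z_i^\top u|$, so one of $u\pm h$ lies in $\mathcal A$. Therefore
$$\operatorname{vol}(\mathcal A)\ge\tfrac12\operatorname{vol}(B_V)\ge2^{-\theta l-1}\operatorname{vol}(2B_V).$$
By Fubini's theorem and Markov's inequality, this has probability at most $2^{\theta l+1}\pi_l$.

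There are at most $\{e\nu/(\theta l)\}^{\theta l}$ choices of $S$, and $bl/8-\theta l\ge bl/16\ge\tau$. Hence, for large $W$,
$$\mathbb P(\mathcal E^c)\le\sum_{1/\theta\le l\le\nu}(C/W)^{ql/8}(l/\nu)^\tau\le\nu^{-\tau}.$$

*Step 2: every subset contains an index with a small inner product.* Fix a sample in $\mathcal E$ and a set $I$. Let $F$ be the left side of (13) and $R=\max_{i\in I}|Z_i|$, so that $R^2\le F$. Choose a unit vector $y\in\mathbb R^I$ with $|\sum_{i\in I}y_iZ_i|^2=F$. For $J\subset I$ and $i\in I$, define
$$u_J=\sum_{j\in J}y_jZ_j,\qquad\omega_i^2=\sum_{j\in I}y_j^2(Z_i^\top Z_j)^2 .$$
Then $|u_J|^2\le F$ and $\sum_{i\in I}\omega_i^2\le FR^2$. We claim that every $J\subset I$ with $|J|=l\ge1$ contains an index $i$ such that
$$|Z_i^\top u_J|\le C(\omega_i+t_l\sqrt F).\tag{14}$$

Form a random set $S$ by keeping each element of $J$ independently with probability $\theta/4$, and put $\tilde u=(4/\theta)u_S$. With respect to this sampling,
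$$\mathbb E|S|=\frac{\theta l}4,\qquad\mathbb E|\tilde u|^2\le F+\frac{4R^2}\theta\le\frac{5F}\theta,\qquad\mathbb E\{Z_i^\top(\tilde u-u_J)\}^2\le\frac{4\omega_i^2}\theta .$$
Call $i\in J$ bad if $|Z_i^\top(\tilde u-u_J)|>8\omega_i/\sqrt\theta$. Each index is bad with probability at most $1/16$. By Markov's inequality, each of the following fails with probability at most $1/4$:

- $|S|\le\theta l$;
- $|\tilde u|^2\le20F/\theta$;
- at most $l/4$ indices are bad.

Fix a set $S$ for which all three hold. By $\mathcal E$, fewer than $l/4$ indices outside $S$ have $|Z_i^\top\tilde u|>t_l|\tilde u|$. Since $\theta l+l/2<l$, some $i\in J\setminus S$ is not bad and has $|Z_i^\top\tilde u|\le t_l|\tilde u|$. This index satisfies (14).

*Step 3: removing indices one at a time.* Start from $J_{|I|}=I$. For $l=|I|,\dots,1$, choose $i_l\in J_l$ by (14) and set $J_{l-1}=J_l\setminus\{i_l\}$. Then
$$|u_{J_l}|^2-|u_{J_{l-1}}|^2=2y_{i_l}Z_{i_l}^\top u_{J_l}-y_{i_l}^2|Z_{i_l}|^2\le C|y_{i_l}|(\omega_{i_l}+t_l\sqrt F).$$
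Summing over $l$ and applying the Cauchy–Schwarz inequality gives
$$F\le C\sqrt F\Big\{R+\Big(\sum_{l\le|I|}t_l^2\Big)^{1/2}\Big\}.$$
As $a>2$, we have $\sum_{l\le|I|}t_l^2\le C|I|(\nu/|I|)^{2/a}$. This proves (13). ∎

The proof of Proposition 8 uses three standard results.

- **Symmetrization** (van der Vaart and Wellner, 1996, Lemma 2.3.7). Let $e_i$ be independent random signs. If $x^2\ge8\sup_g\operatorname{Var}g(Z)/\nu$, then
$$\mathbb P\Big(\sup_g\Big|\frac1\nu\sum_ig(Z_i)-\mathbb Eg(Z)\Big|>x\Big)\le4\,\mathbb P\Big(\sup_g\Big|\frac1\nu\sum_ie_ig(Z_i)\Big|>\frac x4\Big).$$
- **Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). For any seminorm $\|\cdot\|_\circ$, the Euclidean unit ball can be covered by $\exp\{C(\mathbb E\|\Gamma\|_\circ/y)^2\}$ seminorm balls of radius $y$. Here $\Gamma$ is a standard Gaussian vector.
- **Dudley's inequality** (Vershynin, 2018, Theorem 8.1.6). Let $0\in\mathcal G\subset\mathbb R^\nu$ have diameter $D$ and covering numbers $\mathcal N(y)$ in the norm $\|g\|_\nu=(\nu^{-1}\sum_ig_i^2)^{1/2}$. With probability at least $1-2e^{-x^2}$,
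$$\sup_{g\in\mathcal G}\Big|\frac1\nu\sum_ie_ig_i\Big|\le\frac C{\sqrt\nu}\Big(\int_0^D\sqrt{\log\mathcal N(y)}\,dy+xD\Big).$$

**Proof of Proposition 8.** Let $\mathcal W=\{w=(u,v):|u|\le1,\ |v|\le1\}$, and put
$$\phi_i(w)=f(Z_i,Z_i^\top u)\,Z_i^\top v,\qquad h_i(w)=\max\{|Z_i^\top u|,|Z_i^\top v|\}.$$
Then $|\phi_i|\le h_i^2$, $h_i\le\sqrt d$ and $\operatorname{Var}\phi_i(w)\le\kappa^2d$. By symmetrization and Lemma 9, it suffices to fix a sample satisfying (13) and prove that
$$\sup_{w\in\mathcal W}\Big|\frac1\nu\sum_ie_i\phi_i(w)\Big|\le C\sqrt{d/\nu}\tag{15}$$
with probability at least $1-d^{-\tau}$ over the signs.

*Step 1: counting large values.* Fix $w$ and $\lambda>0$, and let $k$ be the number of indices with $h_i(w)>\lambda$. By (13),
$$k\lambda^2\le\sum_{i:\,h_i(w)>\lambda}h_i(w)^2\le2C_0\{d+\nu(k/\nu)^{1-2/a}\}.\tag{16}$$
Hence $k\le C\max\{d\lambda^{-2},\nu\lambda^{-a}\}$. With $\Lambda=(\nu/d)^{1/(a-2)}\ge1$, this gives
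$$k\le C\nu\lambda^{-a}\qquad\text{for }0<\lambda\le\Lambda.\tag{17}$$
Let $L=\lfloor\log_2\Lambda\rfloor$. Substituting (17) into (16) shows that, for all $w$,
$$\frac1\nu\sum_{i:\,h_i(w)>2^L}h_i(w)^2\le C\Big(\frac d\nu+\Lambda^{2-a}\Big)\le C\frac d\nu.\tag{18}$$

*Step 2: decomposition by size.* Let $\chi$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$, and be linear in between. Put $\chi_0=\chi$ and $\chi_l(x)=\chi(x/2^l)-\chi(x/2^{l-1})$ for $l\ge1$. Define
$$g_i^l(w)=\phi_i(w)\,\chi_l(h_i(w)).$$
The sum $\sum_{l\le L}\chi_l$ takes values in $[0,1]$ and equals $1$ on $[0,2^L]$. By (18), replacing $\phi_i$ with $\sum_{l\le L}g_i^l$ changes the left side of (15) by at most $Cd/\nu$. Also, $g^l\equiv0$ when $2^l\ge2\sqrt d$.

Fix $l\le L$ and put $\lambda=2^l$. View $g_i^l$ as a function of $(Z_i^\top u,Z_i^\top v)\in\mathbb R^2$. It vanishes outside the square of radius $2\lambda$, is bounded by $4\lambda^2$, and is $12\lambda$-Lipschitz in the maximum norm. Thus
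$$|g_i^l(w)-g_i^l(w')|\le12\lambda\,h_i(w-w').$$
For each $w$, at most $C\nu\lambda^{-a}$ coordinates of $g^l(w)$ are nonzero. This follows from (17) for $l\ge1$, and is trivial for $l=0$.

Set $s=4a/(a-2)$ and $\gamma=(a-2)/4\in(0,1/8]$, and define the seminorm
$$\|w\|_\circ=\Big(\frac1\nu\sum_ih_i(w)^s\Big)^{1/s}.$$
For $w,w'\in\mathcal W$, Hölder's inequality on the union of the two supports gives
$$\|g^l(w)-g^l(w')\|_\nu\le C\lambda^{1-a(1/2-1/s)}\|w-w'\|_\circ=C\lambda^{-\gamma}\|w-w'\|_\circ.\tag{19}$$
Moreover, $\|g^l(w)\|_\nu\le C\lambda^{2-a/2}\le C\lambda^{1-\gamma}$.

*Step 3: entropy.* For a standard Gaussian vector $\Gamma\in\mathbb R^{2p}$, Jensen's inequality and $|Z_i|^2\le d$ give $\mathbb E\|\Gamma\|_\circ\le C\sqrt d$. Let $\mathcal N_\circ(y)$ be the covering number of $\mathcal W$ in this seminorm, with centers in $\mathcal W$. Requiring such centers costs at most a factor of two in the radius. The dual Sudakov inequality gives
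$$\log\mathcal N_\circ(y)\le Cd/y^2\qquad(y\ge1).$$
Covering each ball of radius one by the volumetric bound in $\mathbb R^{2p}$ gives
$$\log\mathcal N_\circ(y)\le Cd+2p\log(C/y)\qquad(0<y<1).$$
Since $p\le d$, it follows that $\int_0^{C\lambda}\sqrt{\log\mathcal N_\circ(y)}\,dy\le C\sqrt d\,(1+l)$.

By (19) and Dudley's inequality, with probability at least $1-2e^{-x^2}$,
$$\sup_{w\in\mathcal W}\Big|\frac1\nu\sum_ie_ig_i^l(w)\Big|\le\frac C{\sqrt\nu}\big\{2^{-\gamma l}(1+l)\sqrt d+x\,2^{(1-\gamma)l}\big\}.$$
There are at most $C\log(2d)$ nonzero levels. Taking $x=C\sqrt{\log(2d)}$ makes all these bounds hold together with probability at least $1-d^{-\tau}$. Their sum over the levels with $2^l<2\sqrt d$ is at most
$$\frac C{\sqrt\nu}\big\{\sqrt d+d^{(1-\gamma)/2}\sqrt{\log(2d)}\big\}\le C\sqrt{d/\nu}.$$
Since $d/\nu\le\sqrt{d/\nu}$, this proves (15). The failure probability in (6) is at most $4(\nu^{-\tau}+d^{-\tau})\le8d^{-\tau}$. ∎
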